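# Existence of Simultaneous Route and Departure Choice Dynamic User Equilibrium with Random Capacities and Real-Time Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a simultaneous route-and-departure choice dynamic user equilibrium (SRDC-DUE) exists in continuous time when the state of the network is random and is revealed while drivers are still deciding when to leave. Han, Friesz and Yao (2013b) treated deterministic networks under the generalized Vickrey model (GVM). We prove existence on every network when capacities, free-flow times, demands and costs are random and drivers revise their plans after bulletins issued at random times. Costs need only be continuous, increasing in the arrival time and suitably integrable. A public lottery is used when the possible bulletins are uncountable, and none is needed otherwise. Departure rates are not bounded a priori, and cannot be: a bulletin may force a positive mass of drivers to leave at one instant in every equilibrium.

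## 1. Introduction

A *dynamic user equilibrium* (DUE) is a pattern of time-varying traffic in which no driver gains by changing route or departure time. Han, Friesz and Yao (2013b), henceforth HFY, studied its existence on networks of Vickrey queues without a priori bounds on departure rates. In their model capacities are constant and the whole day is known in advance. Here incidents occur at random, they are reported as the day unfolds, and drivers react to the reports.

Related existence results fall into three groups.

1. *Deterministic networks.* Besides HFY, see Zhu and Marcotte (2000), Meunier and Wagner (2010), Bressan and Han (2013), Bressan and Nguyen (2015), Han et al. (2015), and Graf and Harks (2022). Pham and Sering (2020) allow known time-varying capacities under route choice.
2. *Traffic under uncertainty.* Arnott et al. (1991, 1999) and Fosgerau and Lindsey (2013) analyze random capacity at one bottleneck or on parallel routes. Graf et al. (2024) treat route choice on networks with random prediction errors.
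3. *Timing games with common noise.* Carmona et al. (2017) prove existence under strategic complementarity, or for payoffs that are weakly continuous in the distribution of stopping times. Queueing costs satisfy neither hypothesis in general.

We know of no existence theorem for departure time choice on a general network when information arrives during the departure period. Theorem 5.6 provides one.

### 1.1. Formulation of the SRDC user equilibrium under uncertainty

We keep the variational inequality of Friesz et al. (1993), but its unknown becomes a *policy*. After each bulletin, every driver still at home selects a path and a departure time, and follows this plan unless another bulletin comes first. Compared with the GVM theorem of HFY, our result allows:

1. random data with an arbitrary joint law, observed fully, partly or not at all;
2. classes of drivers with different information;
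3. time-varying capacities that may be unbounded or vanish temporarily;
4. nonseparable costs, with no Lipschitz condition and no lower bound on their slope;
5. any departure period, however short.

Corollary 5.9 recovers their theorem for positive free-flow times. It also makes explicit the long horizon that their proof assumes.

### 1.2. Role of the path delay operator

Deterministic proofs bound the equilibrium departure rates by noting that a driver would otherwise leave slightly earlier. Nobody can leave slightly before an unexpected bulletin, and Example 5.10 shows that mass departures then occur. We serve these in random order, as in Arnott et al. (1990). The resulting delay operator is not weakly continuous. A second difficulty is that a continuum of scenarios leaves the set of policies without a compact topology in which costs are continuous.

We handle the first difficulty by rounding departure times down to grids built from the conditional law of the next bulletin. The gain from rounding measures how strongly departures cluster, and extends the "leave earlier" argument of HFY and Bressan and Han (2013).

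For the second we use a public lottery, as in Harris et al. (1995) and the weak equilibria of Carmona et al. (2017). Its law is found by a minimax argument in which each deviation is answered by one of its fixed points. That idea comes from Hart and Schmeidler (1989); see also Stoltz and Lugosi (2007) and Campi et al. (2023).

### 1.3. Organization

Section 2 collects the tools we cite. Section 3 defines the equilibrium, and Section 4 describes the network loading. Section 5 proves existence, first for a general delay operator and then for the GVM, and describes the equilibrium departures.

## 2. Mathematical preliminaries

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space and $X$ a compact metric space.

**Definition 2.1 (Young measure).** A Young measure is a probability measure on $\Omega\times X$ with first marginal $\mathbb P$. Young measures carry the coarsest topology that makes $\nu\mapsto\int f(\omega)g(x)\,d\nu$ continuous for all $f\in L^1(\mathbb P)$ and $g\in C(X)$.

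**Fact 1** (Balder, 1988). The Young measures form a compact convex set. If $g(\omega,x)$ is jointly measurable, lower semicontinuous in $x$, and bounded below by an integrable function of $\omega$, then $\nu\mapsto\int g\,d\nu$ is lower semicontinuous.

**Fact 2** (Sion, 1958, and compactness). Consider a family of real, affine, lower semicontinuous functions on a compact convex set. If every finite convex combination of them is nonpositive somewhere, then all of them are nonpositive at a common point.

**Fact 3** (Fan, 1972). Let $K$ be a nonempty compact convex subset of a normed space. Let $f:K\times K\to\mathbb R$ be lower semicontinuous in its first argument, concave in its second, and zero on the diagonal. Then $f(x,\cdot)\le0$ for some $x\in K$.

**Fact 4** (Brouwer's theorem with Aliprantis and Border, 2006, Theorem 18.19). A self-map of a polytope that is continuous, and depends measurably on a parameter, has a fixed point depending measurably on that parameter.

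**Fact 5** (Kallenberg, 2002, Lemma 3.22). A probability kernel with values in a Polish space can be sampled by a measurable function of its argument and an independent uniform random variable.

## 3. Continuous-time dynamic user equilibrium

Departures take place in $I=[t_0,t_f]$. A point $\omega\in\Omega$ is a *scenario*, and is usually omitted from the notation. There are finitely many classes of drivers. Class $k$ has a random volume $Q_k\ge0$ and a finite nonempty set of paths $\mathcal P_k$. A path used by several classes is listed once for each, so the sets $\mathcal P_k$ are disjoint. Put $Q=\sum_kQ_k$.

A *departure profile* is a vector $H=(H_p)$ of nondecreasing right-continuous functions, zero before $t_0$ and constant from $t_f$ on, such that
$$\sum_{p\in\mathcal P_k}H_p(t_f)=Q_k\qquad\text{for all }k .$$
Here $H_p(t)$ counts departures on $p$ up to and including time $t$. A jump of $H_p$ is a *batch*. Profiles are given the norm $\|H\|=\sup_t\sum_p|H_p(t)|$.

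The *effective delay* $\Psi_p(t,H)$ is the cost of leaving on $p$ at time $t$. It is jointly measurable in $(\omega,t,H)$, and we write
$$\langle\Psi(H),H'\rangle=\sum_p\int_I\Psi_p(t,H)\,dH'_p(t).$$

Class $k$ receives its $j$-th *bulletin* at time $S_{k,j}\in I\cup\{\infty\}$, where $t_0=S_{k,0}\le S_{k,1}\le\cdots$. Its knowledge is then a $\sigma$-field $\mathcal G_{k,j}\subset\mathcal F$. These $\sigma$-fields increase with $j$, and $S_{k,j}$ is $\mathcal G_{k,j}$-measurable. In each scenario only finitely many $S_{k,j}$ are finite; no uniform bound is imposed. This is a form of the jumping filtrations of Jacod and Skorohod (1994). We consider two cases.

**(I) Common source.** $\mathcal G_{k,j}=\mathcal G_j$ does not depend on $k$. The contents and times of the bulletins have an arbitrary law. Reception times may differ, so a class may hear the news late or never.

**(II) Countable information.** Each $\mathcal G_{k,j}$ is generated by a countable partition. No relation between classes is required.

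Case (I) includes Poisson incidents and capacities driven by a finite-state Markov chain in continuous time. Case (II) includes finite scenario trees with competing information providers.

The *public lottery* is a sequence $\xi_0,\xi_1,\dots$ of independent uniform variables, independent of $\mathcal F$, with $\xi_j$ attached to bulletin $j$. It has no effect on the network. Put $\widehat{\mathcal G}_{k,j}=\mathcal G_{k,j}\vee\sigma(\xi_0,\dots,\xi_j)$.

A *plan* for class $k$ is a probability measure on $\mathcal P_k\times I$. Let $\Pi$ be the compact metric space of vectors of plans, one per class, with the weak topology. A sequence $x=(x_j)_{j\ge0}\in\Pi^{\mathbb N}$ is *feasible* if each $x_{k,j}$ is concentrated on times at least $S_{k,j}\wedge t_f$.

A *policy* is a random feasible sequence $\pi$ such that $\pi_{k,j}$ is $\widehat{\mathcal G}_{k,j}$-measurable. It is *lottery-free* if $\pi_{k,j}$ is $\mathcal G_{k,j}$-measurable.

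A driver of class $k$ draws $(p_j,t_j)$ from $\pi_{k,j}$, independently for each $j$. The driver leaves on $p_j$ at time $t_j$ for the first $j$ with $t_j<S_{k,j+1}$. The fraction of the class that reaches stage $j$ is therefore
$$R_{k,0}=1,\qquad R_{k,j+1}=R_{k,j}\,\pi_{k,j}\{(p,s):s\ge S_{k,j+1}\},$$
and the resulting profile is
$$H^\pi_p(t)=Q_k\sum_jR_{k,j}\,\pi_{k,j}\{(p,s):s\le t,\ s<S_{k,j+1}\},\qquad p\in\mathcal P_k. \tag{1}$$
The same formulas define $H^x$ for any feasible sequence $x$.

**Definition 3.1 (Adaptive DUE).** A policy $\pi$ is an adaptive DUE if
$$\mathbb E\,\langle\Psi(H^\pi),H^\sigma-H^\pi\rangle\ge0\qquad\text{for every policy }\sigma. \tag{2}$$

Inequality (2) separates by class, and by Fact 5 every policy is a mixture of rules that use no private randomization. Thus (2) says that almost every driver follows a rule of least expected cost. Scenarios are weighted by $Q_k$, as they are for a driver who conditions on being present. With one scenario and $S_{k,1}=\infty$, (2) is the usual variational inequality, extended to profiles with batches.

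Policies can be mixed as in Kuhn (1953). Given policies $\sigma^i$ with fractions $R^i_{k,j}$, and convex weights $\lambda_i$, put
$$\sigma_{k,j}=\frac{\sum_i\lambda_iR^i_{k,j}\,\sigma^i_{k,j}}{\sum_i\lambda_iR^i_{k,j}}, \tag{3}$$
with $\sigma_{k,j}=\sigma^1_{k,j}$ if the denominator vanishes. Induction on $j$ shows that the fractions of $\sigma$ are $\sum_i\lambda_iR^i_{k,j}$. Hence
$$H^\sigma=\sum_i\lambda_iH^{\sigma^i}. \tag{4}$$

## 4. The dynamic network loading

Loading is carried out separately in each scenario. All data are jointly measurable in $\omega$ and their other arguments.

### 4.1. The generalized Vickrey model

Arc $a$ has a free-flow time $T_a$ followed by a bottleneck of capacity $M_a(t)$.

**A1.** In each scenario $T_a>0$, and $M_a\ge0$ is locally integrable with $\int_{t_0}^\infty M_a=\infty$.

Let $C_a(t)=\int_{t_0}^{t\vee t_0}M_a$, and let $U_a$ be the right-continuous cumulative entry count. The exit count $W_a$ is given by the formula of Han, Friesz and Yao (2013a), with $C_a$ in place of a linear function:
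$$V_a(t)=\sup_{s\le t}\{C_a(s+T_a)-U_a(s)\},\qquad W_a(t+T_a)=C_a(t+T_a)-V_a(t). \tag{5}$$
The function $V_a$ is the capacity left unused so far, and is nondecreasing. Formula (5) gives $0\le W_a(t+T_a)\le U_a(t-)$ and
$$0\le W_a(t')-W_a(t)\le C_a(t')-C_a(t)\qquad(t\le t'). \tag{6}$$
In particular, $W_a$ and $V_a$ are continuous.

For any count $U$ and $r\in[0,1]$, write $U(t,r)=(1-r)U(t-)+rU(t)$. This is the position of the vehicle of rank $r$ among those entering at time $t$. It is nondecreasing in the lexicographic order of $(t,r)$. That vehicle exits at
$$e_a(t,r)=\max\{s:C_a(s)\le U_a(t,r)+V_a(t)\}. \tag{7}$$
This time is lexicographically nondecreasing and at least $t+T_a$. For constant capacity and continuous $U_a$, it is $t+T_a$ plus the queue at $t+T_a$ divided by $M_a$, as in HFY.

Put $e=e_a(t,r)$. For $t<s\le e-T_a$ we have $C_a(s+T_a)-U_a(s)\le C_a(e)-U_a(t,r)=V_a(t)$. Thus $V_a(e-T_a)=V_a(t)$, and
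$$W_a(e_a(t,r))=U_a(t,r). \tag{8}$$

### 4.2. The network model

The network is a finite directed graph, possibly with cycles. No path repeats an arc. Write $U_a=\sum_pU^p_a$. Since all summands are nondecreasing,
$$|U^p_a(s,r)-U^p_a(s',r')|\le|U_a(s,r)-U_a(s',r')|. \tag{9}$$
First-in-first-out service, with uniform mixing inside a batch, means that
$$W^p_a(t+T_a)=U^p_a(s,r)\quad\text{whenever}\quad U_a(s,r)=W_a(t+T_a). \tag{10}$$
Such a pair exists with $s\le t$, and by (9) its choice is immaterial. Each $W_a^p$ satisfies (6).

On the first arc of $p$ we set $U^p_a=H_p$. On a later arc, $U_a^p$ is the exit count of $p$ from the preceding arc. Advancing in time steps of length $\min_aT_a$ determines all counts uniquely.

For $p=(a_1,\dots,a_n)$, the driver who leaves at time $t$ with rank $r$ arrives at
$$\tau_p(t,r)=e_{a_n}(\cdot,1)\circ\cdots\circ e_{a_2}(\cdot,1)\circ e_{a_1}(t,r).$$
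Thus a vehicle that reaches an arc exactly when a batch starts there goes behind the batch. Applying (8) and (10) along the path gives
$$W^p_{a_n}(\tau_p(t,r))=H_p(t,r). \tag{11}$$

Let $c_p(t,s)$ be the cost of leaving at $t$ and arriving at $s$. Ranks are uniformly distributed, so the effective delay is
$$\Psi_p(t,H)=\int_0^1c_p(t,\tau_p(t,r))\,dr. \tag{12}$$
It is jointly measurable, since it is built from the data by countable suprema, compositions, monotone inverses and integration.

By (7), $C_a(e_a(t,r))\le C_a(t+T_a)+Q$. Iterating along paths gives a finite random time $\bar t$, independent of $H$, that bounds all arrival times. By (8) and (10), all counts are constant after $\bar t$. Put
$$B=1+\max\{|c_p(t,s)|:\ p,\ t\in I,\ t_0\le s\le\bar t\,\}.$$

**A2.** In each scenario, $c_p$ is continuous on $I\times[t_0,\infty)$ and strictly increasing in its second argument.

**A3.** $\mathbb E[QB]<\infty$.

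Assumption A3 holds, for example, if the costs are deterministic, demands and free-flow times are bounded, and capacities are bounded away from zero.

## 5. Existence of the DUE

The existence proof uses only three properties of the delay operator.

**P1.** $|\Psi_p(t,H)|\le B$, where $B\ge1$ is a random variable with $\mathbb E[QB]<\infty$.

**P2.** In each scenario, $H\mapsto\Psi_p(t,H)$ is upper semicontinuous for every $p$ and $t$, and $H\mapsto\langle\Psi(H),H\rangle$ is lower semicontinuous.

**P3.** For all $p$, $H$ and $s\le t$,
$$\Psi_p(t,H)-\Psi_p(s,H)\ge\gamma\big(H_p(t)-H_p(s)\big)-\delta(t-s).$$
Here $\gamma$ and $\delta$ are jointly measurable, nondecreasing random functions. They satisfy $\gamma(0)=0<\gamma(z)\le1$ for $z>0$, $0\le\delta\le2B$, and $\delta(0+)=0$.

### 5.1. Semicontinuity of the effective path delay operator

**Theorem 5.1.** *Under A1–A3, the operator (12) satisfies P1–P3.*

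*Proof.* P1 is immediate. Fix a scenario. The rest of the proof has four parts.

**Part 1.** We show that the counts depend continuously on $H$. Suppose two families of entry counts on one arc satisfy $\sum_p|U^p-\tilde U^p|\le\varepsilon$ up to time $t$. By (5), $|V(t)-\tilde V(t)|\le\varepsilon$, and the same bound holds for the exit counts at $t+T$.

Write $W(t+T)=U(s,r)$ and $\tilde W(t+T)=\tilde U(s',r')$ with $s,s'\le t$. By (9) and (10),
$$|W^p(t+T)-\tilde W^p(t+T)|\le|U^p(s,r)-\tilde U^p(s,r)|+|\tilde U(s,r)-\tilde U(s',r')|\le3\varepsilon.$$
Finitely many time steps reach $\bar t$. Hence $\|H^n-H\|\to0$ implies uniform convergence of all counts and of all $V_a$.

**Part 2.** The map $z\mapsto\max\{s:C_a(s)\le z\}$ is nondecreasing and right-continuous. Part 1 therefore gives $\limsup e^n_a(t,r)\le e_a(t,r)$.

If $\limsup t^n\le t$, monotonicity gives $\limsup e^n_a(t^n,1)\le e_a(t',1)$ for every $t'>t$. Since $e_a(\cdot,1)$ is right-continuous, we may let $t'\downarrow t$. Composing along the path, we obtain $\limsup\tau^n_p(t,r)\le\tau_p(t,r)$. By A2 and Fatou's lemma, $\Psi_p(t,\cdot)$ is upper semicontinuous.

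**Part 3.** Under the measure $dH_p(t)\,dr$, the label $z=H_p(t,r)$ has Lebesgue distribution on $[0,H_p(t_f)]$. Let $d_p$ and $w_p$ be the generalized inverses of $H_p$ and of the exit count of $p$ from its last arc. For all but countably many labels we have $t=d_p(z)$ and, by (11), $\tau_p(t,r)=w_p(z)$. Thus
$$\langle\Psi(H),H\rangle=\sum_p\int_0^{H_p(t_f)}c_p(d_p(z),w_p(z))\,dz.$$
Uniform convergence of monotone functions implies almost everywhere convergence of their inverses. By Part 1 and dominated convergence, this expression is continuous in $H$. This proves P2.

**Part 4.** Let $b(p)$ be the last arc of $p$. For $s<t$ and any ranks $r,r'$, we have $\tau_p(s,r')\le\tau_p(t,r)$. Moreover, (6) and (11) give
$$C_{b(p)}(\tau_p(t,r))-C_{b(p)}(\tau_p(s,r'))\ge H_p(t,r)-H_p(s). \tag{13}$$
For $r\ge\frac12$ the right side is at least $\frac12(H_p(t)-H_p(s))$.

Let $2\gamma(z)$ be the minimum of $1$ and all differences $c_p(t,u')-c_p(t,u)$ such that
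$$t\in I,\qquad t_0\le u\le u'\le\bar t,\qquad C_{b(p)}(u')-C_{b(p)}(u)\ge z/2.$$
By compactness and A2, $\gamma(z)>0$ for $z>0$. Let $\delta$ be the modulus of continuity in $t$ of the functions $c_p$ on $I\times[t_0,\bar t\,]$. Then
$$c_p(t,\tau_p(t,r))-c_p(s,\tau_p(s,r'))\ge2\gamma\big(H_p(t)-H_p(s)\big)\mathbf 1_{\{r\ge1/2\}}-\delta(t-s).$$
Integrating over $r$ and $r'$ gives P3. ∎

### 5.2. Rounding of departure times

From now on we assume P1–P3. Put
$$\rho(\varepsilon)=\inf_{c>0}\{\mathbb E(QB-c)^++c\,\varepsilon\}.$$
Then $\rho(\varepsilon)\to0$ as $\varepsilon\to0$. On any extension of the probability space, the integral of $QB$ over an event of probability at most $\varepsilon$ is at most $\rho(\varepsilon)$.

Let $F_{k,j}$ be a regular conditional distribution function of $S_{k,j+1}$ given $\mathcal G_{k,j}$. For $m\ge1$, list the points
$$t_0+i2^{-m}(t_f-t_0)\quad(0\le i\le2^m),\qquad\inf\{t:F_{k,j}(t)\ge i2^{-m-j-1}\}\quad(1\le i\le2^{m+j+1}),$$
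where $\inf\emptyset=\infty$. Replace each by the nearest point of $[S_{k,j}\wedge t_f,t_f]$. The resulting list $\Gamma^m_{k,j}$ has a fixed length and $\mathcal G_{k,j}$-measurable entries, and is a sublist of $\Gamma^{m+1}_{k,j}$.

A *cell* of a grid is an open interval between consecutive distinct points. Each cell $J$ of $\Gamma^m_{k,j}$ has length at most $2^{-m}(t_f-t_0)$, and
$$\mathbb P(S_{k,j+1}\in J\mid\mathcal G_{k,j})\le2^{-m-j-1}. \tag{14}$$
Indeed, a cell of larger conditional probability would contain one of the listed quantiles.

A sequence or policy has *level $m$* if each of its plans is concentrated on the times in the corresponding list $\Gamma^m_{k,j}$. For a policy $\sigma$, let $[\sigma]_m$ be the level-$m$ policy obtained by rounding the time in each plan down to that list. Rounding preserves lottery-free policies.

The *realized grid* of class $k$ is
$$\Gamma^m_k=\bigcup_j\big(\Gamma^m_{k,j}\cap[S_{k,j},S_{k,j+1})\big).$$
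It is finite and contains $t_0$, $t_f$ and every finite $S_{k,j}$. Let $\operatorname{osc}_mH$ be the largest mass that $dH_p$ gives to a cell of $\Gamma^m_k$, over all $k$ and $p\in\mathcal P_k$. If $x$ has level $n\le m$, then $\operatorname{osc}_mH^x=0$. Finally, put $\Phi(z)=\frac z2\gamma(\frac z2)$.

**Lemma 5.2.** *There are constants $\varepsilon_m\to0$ such that, for all policies $\pi,\sigma$ and $H=H^\pi$,*
$$\mathbb E\langle\Psi(H),H^{[\sigma]_m}-H^\sigma\rangle\le\varepsilon_m, \tag{15}$$
$$\mathbb E\langle\Psi(H),H^{[\pi]_m}-H\rangle\le\varepsilon_m-\mathbb E\,\Phi(\operatorname{osc}_mH). \tag{16}$$

*Proof.* Fix a class $k$. Let one driver use draws $(p_j,t_j)$ from $\sigma$, and let a second use $(p_j,t'_j)$, where $t'_j$ is $t_j$ rounded down to $\Gamma^m_{k,j}$. The second driver follows $[\sigma]_m$.

Let $\mathcal E$ be the event that $t'_j<S_{k,j+1}\le t_j$ for some $j$. For such a $j$, the time $S_{k,j+1}$ lies in the cell containing $t_j$. Given $\mathcal G_{k,j}$, the draw $t_j$ is independent of $S_{k,j+1}$. Summing (14) over $j$ gives $\mathbb P(\mathcal E)\le2^{-m}$.

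Suppose the first driver leaves on $p$ at time $t$, and let $\lfloor t\rfloor$ be the last point of $\Gamma^m_k$ not exceeding $t$. Outside $\mathcal E$, the second driver leaves at the same stage, on $p$, at time $\lfloor t\rfloor$. By P1 and P3, the second driver's cost minus the first driver's cost is always at most
$$-\gamma\big(H_p(t)-H_p(\lfloor t\rfloor)\big)+\delta\big(2^{-m}(t_f-t_0)\big)+3B\mathbf 1_{\mathcal E}.$$
Multiply by $Q_k$, take expectations and sum over the $N$ classes. The last two terms contribute at most
$$\varepsilon_m=\mathbb E\big[Q\,\delta(2^{-m}(t_f-t_0))\big]+3N\rho(2^{-m}),$$
which tends to zero by dominated convergence. This proves (15).

When $\sigma=\pi$, the first term contributes
$$-\mathbb E\sum_p\int\gamma\big(H_p(t)-H_p(\lfloor t\rfloor)\big)\,dH_p(t).$$
In a cell of mass $z$, the points with $H_p(t)-H_p(\lfloor t\rfloor)\ge z/2$ carry mass at least $z/2$. Taking the cell of largest mass gives (16). ∎

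The next lemma shows that small cell masses turn weak convergence of plans into uniform convergence of profiles.

**Lemma 5.3.** *Fix a scenario and positive integers $m_1,m_2,\dots$. The set*
$$K=\{x\in\Pi^{\mathbb N}\text{ feasible}:\ \operatorname{osc}_{m_i}H^x\le1/i\text{ for all }i\}$$
*is closed, and $x\mapsto H^x$ is norm continuous on it. In particular, this map is continuous on the closed set of sequences of any fixed level.*

*Proof.* Let $x^n\in K$ converge to $x$. Feasibility passes to the limit. Fix a class with $Q_k>0$ and drop the index $k$ from $R$, $S$, $x$ and $\Gamma$.

Suppose $R^n_j\to R_j$, as is true for $j=0$. For each path $p$ of the class, the measures $\mu^n=Q_kR^n_j\,x^n_j(\{p\}\times\cdot)$ converge weakly to the corresponding measure $\mu$. On $[S_j,S_{j+1})$ they coincide with $dH^{x^n}_p$ and $dH^x_p$.

Let $(a,b)$ be a cell of $\Gamma^{m_i}$ in this interval. Since it is open, $\mu((a,b))\le\liminf\mu^n((a,b))\le1/i$. Choose $t'\in(a,b)$ with $\mu(\{t'\})=0$. For every $t\in[a,b)$,
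$$|(\mu^n-\mu)([t_0,t])|\le|(\mu^n-\mu)([t_0,t'])|+2/i,$$
and the first term on the right tends to zero.

There are finitely many cells, $i$ is arbitrary, and total masses converge. The distribution functions therefore converge uniformly on $I\cap[S_j,S_{j+1})$. Consequently the masses assigned to times before $S_{j+1}$ converge, and $R^n_{j+1}\to R_{j+1}$.

Only finitely many stages contribute to (1). Induction thus gives $\|H^{x^n}-H^x\|\to0$, and the cell bounds above give $x\in K$. The last assertion follows by choosing every $m_i$ equal to the given level. ∎

### 5.3. Existence of a solution to the variational inequality

Call a policy $\pi$ *$m$-optimal* if (2) holds for all $\sigma$ of level $m$.

In case (I), let $\mathcal Y$ be the set of Young measures on $\Omega\times\Pi^{\mathbb N}$ that are concentrated on feasible sequences and satisfy
$$\int f(\omega)g(x_0,\dots,x_j)\,d\nu=\int\mathbb E[f\mid\mathcal G_j]\,g(x_0,\dots,x_j)\,d\nu \tag{17}$$
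for all $j$, bounded measurable $f$ and continuous $g$. Condition (17) says that the first $j+1$ plans reveal nothing about the scenario beyond $\mathcal G_j$. By Fact 1, $\mathcal Y$ is compact and convex.

A vector of level-$m$ plans at stage $j$ is specified by weights on paths and list entries. These weights range over a fixed polytope $\Sigma^m_j$, which is a product of simplices.

A *response* of level $m$ is a sequence $y$ of maps $y_j:\Omega\times\Pi^{j+1}\to\Sigma^m_j$, each $\mathcal G_j\otimes$Borel measurable. It turns $x$ into the level-$m$ sequence $y(x)$ with weights $y_j(\omega,x_0,\dots,x_j)$. It is *continuous* if every $y_j(\omega,\cdot)$ is continuous. Its gain is
$$g_y(\omega,x)=\langle\Psi(H^x),H^x-H^{y(x)}\rangle,\qquad|g_y|\le2QB.$$

In a fixed scenario, $H^{y(x)}$ is carried by finitely many fixed times. Its masses are nonnegative polynomials in finitely many weights. By P2 and Lemma 5.3, it follows that
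$$g_y(\omega,\cdot)\text{ is lower semicontinuous on }K\text{ whenever }y\text{ is continuous.} \tag{18}$$

**Lemma 5.4.** *In case (I), every $\nu\in\mathcal Y$ is the law of $(\omega,\pi)$ for some policy $\pi$. This policy is $m$-optimal if $\int g_y\,d\nu\le0$ for all continuous responses $y$ of level $m$.*

*Proof.* By (17), the conditional law of $x_j$ given $(\omega,x_0,\dots,x_{j-1})$ has a $\mathcal G_j\otimes$Borel measurable version. Sampling it with $\xi_j$, by Fact 5, defines $\pi$.

Let $y$ be any response of level $m$. Finite sums of products of bounded $\mathcal G_j$-measurable functions and continuous functions of $(x_0,\dots,x_j)$ are dense in $L^1(\mathcal G_j\otimes\text{Borel},\nu)$. Approximate $y_j$ by such sums and project onto $\Sigma^m_j$. A diagonal subsequence gives continuous responses whose weights converge $\nu$-almost everywhere to those of $y$. Dominated convergence yields $\int g_y\,d\nu\le0$.

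Now let $\sigma$ be a policy of level $m$. Given $\omega$ and the earlier pairs $(\pi_l,\xi_l)$, the law of $(\pi_j,\xi_j)$ is a $\mathcal G_j\otimes$Borel measurable function of $(\omega,\pi_0,\dots,\pi_{j-1})$. Disintegrate this law by drawing $\pi_j$ first and $\xi_j$ second.

By Fact 5, the joint law of $(\omega,\pi,\xi)$ is then reproduced as follows. Draw $(\omega,x)$ from $\nu$ and an independent sequence $\zeta$ of independent uniform variables. Compute $\xi_j$ as a $\mathcal G_j\otimes$Borel measurable function of $(\omega,x_0,\dots,x_j,\zeta_j)$.

For fixed $\zeta$, the policy $\sigma$ becomes a response $y^\zeta$. Hence $\mathbb E\langle\Psi(H^\pi),H^\pi-H^\sigma\rangle$ is the average over $\zeta$ of $\int g_{y^\zeta}\,d\nu$, and is nonpositive. ∎

**Theorem 5.5 (Existence of adaptive DUE).** *Let $\Psi$ satisfy P1–P3. In case (I) there is an adaptive DUE. In case (II) there is a lottery-free adaptive DUE.*

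*Proof.* Parts 1–3 treat case (I), and Part 4 treats case (II).

**Part 1.** We construct an $n$-optimal policy of level $n$. Let $\mathcal Y_n\subset\mathcal Y$ consist of the measures concentrated on level-$n$ sequences. By Fact 1 it is compact and convex.

For a continuous response $y$ of level $n$, the map $\nu\mapsto\int g_y\,d\nu$ is affine and lower semicontinuous on $\mathcal Y_n$. To see the latter, redefine $g_y$ as $2QB$ outside the closed set of level-$n$ sequences, and apply (18) and Fact 1.

Take finitely many such responses $y^i$ and convex weights $\lambda_i$. We construct a lottery-free policy $\pi$ of level $n$ that equals the mixture (3) of the policies $\sigma^i=y^i(\pi)$.

Suppose $\pi_0,\dots,\pi_{j-1}$ have been defined. They determine the first $j$ plans of each $\sigma^i$, and hence the $\mathcal G_j$-measurable fractions $R^i_{k,j}$. For $w\in\Sigma^n_j$, let $x_j(w)$ be the plans with weights $w$. Combine the vectors
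$$y^i_j(\omega,\pi_0,\dots,\pi_{j-1},x_j(w))$$
class by class according to (3). The coefficients in (3) do not depend on $w$. This therefore defines a continuous self-map of $\Sigma^n_j$ that is $\mathcal G_j$-measurable in $\omega$. Fact 4 gives a $\mathcal G_j$-measurable fixed point $w$, and we set $\pi_j=x_j(w)$.

By (4), $H^\pi=\sum_i\lambda_iH^{y^i(\pi)}$. Hence $\sum_i\lambda_ig_{y^i}(\omega,\pi)=0$ in every scenario, and the law of $(\omega,\pi)$ belongs to $\mathcal Y_n$. Fact 2 now provides $\nu_n\in\mathcal Y_n$ with
$$\int g_y\,d\nu_n\le0\qquad\text{for every continuous response }y\text{ of level at most }n. \tag{19}$$
By Lemma 5.4, $\nu_n$ is the law of an $n$-optimal policy $\pi^n$ of level $n$. Write $H^n=H^{\pi^n}$.

**Part 2.** We show that the profiles $H^n$ do not concentrate inside cells. For $m\le n$, the policy $[\pi^n]_m$ has level $n$. Thus $n$-optimality and (16) give
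$$\mathbb E\,\Phi(\operatorname{osc}_mH^n)\le\varepsilon_m.$$
For $m>n$ the left side is zero, so the bound holds for all $m$ and $n$. For any $\eta,\theta>0$,
$$\mathbb P(\operatorname{osc}_mH^n>\eta)\le\mathbb P(\Phi(\eta)\le\theta)+\varepsilon_m/\theta.$$
Since $\Phi(\eta)>0$ in every scenario, the left side tends to zero as $m\to\infty$, uniformly in $n$.

Given $\varepsilon>0$, choose $m_i$ so that $\mathbb P(\operatorname{osc}_{m_i}H^n>1/i)\le\varepsilon2^{-i}$ for all $n$. The sets of Lemma 5.3 then form a measurable set $K\subset\Omega\times\Pi^{\mathbb N}$ with closed sections, and
$$\nu_n(K)\ge1-\varepsilon\qquad\text{for all }n. \tag{20}$$

**Part 3.** Let $\nu\in\mathcal Y$ be a cluster point of $(\nu_n)$, and let $y$ be a continuous response of any level. Define $\tilde g=g_y$ on $K$ and $\tilde g=2QB$ elsewhere. By (18), $\tilde g$ is lower semicontinuous in $x$. On feasible sequences,
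$$g_y\le\tilde g\le g_y+4QB\,\mathbf 1_{K^c}.$$
Fact 1, (19) and (20) give
$$\int g_y\,d\nu\le\int\tilde g\,d\nu\le\limsup_n\int\tilde g\,d\nu_n\le4\rho(\varepsilon).$$
Letting $\varepsilon\to0$ yields $\int g_y\,d\nu\le0$.

By Lemma 5.4, $\nu$ is the law of a policy $\pi$ that is $m$-optimal for every $m$. For an arbitrary policy $\sigma$, (15) gives
$$\mathbb E\langle\Psi(H^\pi),H^\sigma-H^\pi\rangle\ge\mathbb E\langle\Psi(H^\pi),H^{[\sigma]_m}-H^\pi\rangle-\varepsilon_m\ge-\varepsilon_m.$$
Letting $m\to\infty$ proves (2).

**Part 4.** In case (II), a lottery-free policy assigns one plan to each set in countably many countable partitions. These policies form a compact metrizable space under convergence in every scenario.

Let $\mathcal X_n$ be the set of random profiles of lottery-free policies of level $n$, with norm $\mathbb E\|H\|$. It is convex by (4). It is compact by Lemma 5.3 and dominated convergence.

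The function $f(H,H')=\mathbb E\langle\Psi(H),H-H'\rangle$ is affine in $H'$ and vanishes on the diagonal. It is lower semicontinuous in $H$, by P2 and Fatou's lemma along almost surely convergent subsequences. Fact 3 gives a lottery-free policy $\pi^n$ of level $n$ that satisfies (2) against all lottery-free policies of level $n$.

Part 2 applies unchanged. Along a subsequence, $\pi^n$ converges in every scenario to a lottery-free policy $\pi$. The laws $\nu_n$ of $(\omega,\pi^n)$ then converge to the law $\nu$ of $(\omega,\pi)$.

Let $\sigma$ be lottery-free of level $m$, and apply the estimate of Part 3 with $y(x)\equiv\sigma$. That estimate uses only (18), (20) and $\int g_y\,d\nu_n\le0$ for large $n$, all of which hold here. Thus (2) holds for $\sigma$, and by (15) it holds for every lottery-free policy.

Finally, any policy becomes lottery-free once $\xi$ is fixed. Averaging over $\xi$ gives (2) in general. ∎

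Theorems 5.1 and 5.5 together give the main result.

**Theorem 5.6.** *Under A1–A3, every network loaded by the generalized Vickrey model has an adaptive DUE in case (I), and a lottery-free adaptive DUE in case (II).*

**Remark 5.7.** Incidents may also depend on the traffic. Suppose the law of the scenario has density $Z(\omega,H)$ with respect to $\mathbb P$. Assume $Z$ is jointly measurable and continuous in $H$, with
$$0<Z_-(\omega)\le Z\le Z_+(\omega),\qquad\mathbb E[QB(1+Z_+)]<\infty.$$
Expected costs are then computed with the operator $Z\Psi$, which again satisfies P1–P3. Theorem 5.5 therefore applies.

Our last general result locates the batches. It also extends the rate bound in Proposition 5.9 of HFY.

**Proposition 5.8.** *Assume A1–A3 and let $\pi$ be an adaptive DUE. Fix $k$, $j$ and $p\in\mathcal P_k$, and omit the index $k$ from $S$, $F$, $R$ and $\pi$. The following hold almost surely.*

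*(a) Every jump of $H^\pi_p$ in $(S_j,S_{j+1})$ is at a jump of $F_j$. Thus batches form only at a bulletin, or at an instant when one had positive probability of arriving.*

*(b) Suppose $Q_k$ is deterministic and, for deterministic constants, $M_a\le M$ and $B\le\bar B$. Suppose $c_p$ is $L$-Lipschitz in the departure time and increases at rate at least $\Delta>0$ in the arrival time. Suppose also that $G=1-F_j$ satisfies*
$$G(a)-G(b)\le\kappa(b-a)G(a)\qquad(S_j\le a<b\le t_f).$$
*Then $H^\pi_p$ is absolutely continuous on $(S_j,S_{j+1})$, with density at most $M(L+2\kappa\bar B)/\Delta$.*

*Proof.* Put $\mu=Q_kR_j\,\pi_j(\{p\}\times\cdot)$, which equals $dH^\pi_p$ on $[S_j,S_{j+1})$. Take a $\widehat{\mathcal G}_{k,j}$-measurable event $E$ and times $a,b$, with $S_j\le a\le b\le t_f$ on $E$. On $E$, modify plan $j$ by moving its mass on $\{p\}\times(a,b]$ to $(p,a)$.

Consider a driver who had drawn $t\in(a,b]$. If $S_{j+1}\le a$, nothing changes. If $S_{j+1}>t$, the driver saves $\Psi_p(t)-\Psi_p(a)$, where we omit the argument $H^\pi$. Otherwise the driver loses at most $2B$. Hence (2) implies
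$$\mathbb E\,\mathbf 1_E\!\int_{(a,b]}\!(\Psi_p(t)-\Psi_p(a))\mathbf 1_{\{S_{j+1}>t\}}\,\mu(dt)\le\mathbb E\,\mathbf 1_E\!\int_{(a,b]}\!2B\,\mathbf 1_{\{a<S_{j+1}\le t\}}\,\mu(dt). \tag{21}$$

For (a), enumerate the atoms of $\pi_j(\{p\}\times\cdot)$ measurably, and let $b$ be one of them. Let $E$ be the event that $b>S_j$ and $F_j$ is continuous at $b$. Take $a=\max\{S_j,b-1/i\}$ and let $i\to\infty$.

The right side of (21) tends to zero. By P3, the lower limit of the left side is at least
$$\mathbb E\big[\mathbf 1_{E\cap\{S_{j+1}>b\}}\,\mu(\{b\})\,\gamma(\mu(\{b\}))\big].$$
Thus $\mu(\{b\})=0$ almost surely on $E\cap\{S_{j+1}>b\}$.

For (b), inequality (13) gives, for $S_j\le a<t<S_{j+1}$,
$$\Psi_p(t)-\Psi_p(a)\ge\frac\Delta M\Big(\mu((a,t))+\tfrac12\mu(\{t\})\Big)-L(t-a).$$
The expression in large parentheses has $\mu$-integral $\frac12\mu((a,b])^2$ over $(a,b]$. The measure $\mu$ is now $\widehat{\mathcal G}_{k,j}$-measurable, and $E$ is arbitrary, so we may condition in (21).

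On $\{S_{j+1}>S_j\}$, the function $G$ is almost surely positive on $[S_j,t_f]$. Dividing by $G(a)$ gives
$$(1-\kappa(b-a))\frac\Delta{2M}\,\mu((a,b])^2\le(L+2\kappa\bar B)\int_{(a,b]}(t-a)\,\mu(dt).$$
This holds simultaneously for all $a<b$ in a countable dense subset of $I$ containing $t_f$, with $a\ge S_j$.

The integral is at most $(b-a)\mu((a,b])$, so $\mu$ has a bounded density $h$ on $(S_j,t_f]$. The inequality then extends to all such $a<b$ by continuity. At a Lebesgue point $a$ of $h$, divide by $(b-a)^2$ and let $b\downarrow a$. We obtain $\Delta h^2/M\le(L+2\kappa\bar B)h$. ∎

**Corollary 5.9.** *Assume A1 and A2, with a single scenario and no bulletin after $t_0$. Then an equilibrium exists on every horizon, and it has no batch after $t_0$.*

*Suppose further that capacities are constant and that the costs satisfy the conditions of Proposition 5.8(b). Writing $T_p=\sum_{a\in p}T_a$, suppose that for every class*
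$$\min_{p\in\mathcal P_k}c_p(t_0,t_0+T_p)>\min_{p\in\mathcal P_k,\ t\in I}c_p\Big(t,\ t+T_p+\sum_{a\in p}\frac Q{M_a}\Big). \tag{22}$$
*Then the equilibrium has departure rates bounded by $ML/\Delta$, and these rates solve the variational inequality of HFY.*

*Proof.* Apply Theorem 5.6 in case (II), and Proposition 5.8 with $\kappa=0$. The left side of (22) bounds from below the cost of leaving at $t_0$. The right side bounds from above the least cost available to the class. Hence there is no batch at $t_0$ either. ∎

Some condition like (22) is necessary for that conclusion. On one arc with $Q>0$ and $c(t,t+T)$ strictly increasing, every profile without a batch makes $t_0$ the unique best departure time. No such profile is an equilibrium.

Finally, we show that news forces batches even under the piecewise linear costs used by HFY.

**Example 5.10.** Take one arc, one class, $T=Q=1$, $I=[-2,2]$ and
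$$c(t,s)=(s-t-1)+\tfrac12|s-1|.$$
The capacity is $10$. With probability $1/25$, it drops permanently to $1/5$ at a time $S$ that is uniform on $[-6/5,-1]$. The drop is announced at once, and there are no other bulletins.

Leaving at time $t$ with queueing delay $d$ costs $d+\frac12|t+d|\ge\frac12|t|$. So leaving before time $-1$ costs more than $1/2$. For any $t<-1$, given no incident by time $t$, leaving at time $0$ has expected cost at most
$$\tfrac32\big(\tfrac1{10}+\tfrac5{25}\big)=\tfrac9{20}.$$
Hence in any equilibrium nobody leaves before time $-1$ unless an incident has been announced.

After an incident, all drivers are therefore still at home, and they arrive at a rate of at most $1/5$. The mean of $|s-1|$ is at least $5/4$, so their mean cost is at least $5/8$. If there were no batch at $S$, leaving at $S$ would cost $|S|/2\le3/5<5/8$, which contradicts (2).

Thus, in every equilibrium, an incident is almost surely accompanied by a batch at the instant it is announced.

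## 6. Conclusion

We have proved that an SRDC-DUE exists on every network of Vickrey queues with random data and real-time bulletins, under assumptions A1–A3. The proof overcomes two obstacles:

1. equilibrium departures contain batches, at which the delay operator is not weakly continuous; and
2. policies indexed by a continuum of scenarios lack the compactness needed for a direct fixed point argument.

Theorem 5.5 applies to any loading model that satisfies P1–P3. Its hypothesis P2 concerns uniform convergence of cumulative departures. It therefore differs from the $L^2$ continuity assumed in the abstract theorem of HFY, which we neither use nor reprove.

Our results do not cover rerouting after departure or information that arrives continuously. We also do not know whether the public lottery can be removed in case (I).
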